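# IDENTIFIABILITY OF LATENT DYNAMICS AND CAUSAL EFFECTS UNDER UNKNOWN ADAPTIVE POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logged decisions often depend on a state that the analyst never sees, through a rule that is also unknown. Recent work on adaptive selection recovers linear-Gaussian dynamics with $d$ latent dimensions and $k$ actions from $\lceil d/(k-1)\rceil$ environments, provided each policy is known as a function of the latent state. We determine what can be learned when the policies are unknown, the dynamics are nonparametric, and observations depend on the action and feed back into the state. Under persistence and observability conditions, we prove that: (i) the data identify the joint law of the observations and the ratios between the policies at the hidden state; (ii) causal effects are identified if these ratios determine the policies, and the latent dynamics are identified if they determine the state, with both conditions necessary for interior models; and (iii) $k$ environments in general position identify all causal effects in every dimension, and this number is sharp. We also prove that (iv) on any finite state space, two unknown policies generically identify the dynamics from the actions alone.

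## 1 INTRODUCTION

A teacher chooses an exercise by judging what a student knows. The exercise determines what is measured, and both the exercise and the student's answer affect what the student knows next. Records of this process mix the effect of an action with the reasons for choosing it.

Anonymous (2027) formalized such data collection as the Latent Adaptive Selection Model (LASM). That paper proposed pooling environments that share a latent system and differ in their policies. Its analysis assumes linear-Gaussian dynamics and softmax policies whose weights are known in latent coordinates. The weights fix the coordinate frame, $k-1$ directions per environment. Such knowledge is seldom available: in the paper's own tutoring study, the policies have to be estimated.

This leaves the underlying question open. Can differences between policies separate causation from selection when none of the policies is known? The environment label acts as an instrument, but an instrument generally gives only bounds on causal effects (Balke & Pearl, 1997). Moreover, no trajectory visits two environments, so each environment describes the hidden state in its own unknown frame.

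We show that the answer is yes. A policy multiplies the transition operator and the joint observation-transition operator by the same function of the state. Relations between these operators are therefore the same in every environment, and they align the frames. After alignment, the shared dynamics cancel and the ratios between policies become visible. Since action probabilities sum to one, enough ratios determine the policies themselves. Our results are as follows.

- **What unknown policies reveal.** On general state spaces, the process of policy ratios is identified jointly with the data (Theorem 1).
- **Exact diversity conditions.** We give necessary and sufficient conditions for identifying causal effects and latent dynamics (Theorem 2). For softmax policies, they yield affine recovery of nonlinear dynamics without logged weights.
- **Sharp environment thresholds.** Causal effects need $k$ environments, however large $d$ is. With binary actions, any two policies that differ almost everywhere suffice (Theorem 3).
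- **Identification from actions alone.** Two environments generically identify an $n$-state system and both policies from action sequences of length $2\lceil\log_k n\rceil+1$ (Theorem 4).

## 2 RELATED WORK

**Causal representation learning.** Environment variation identifies latent variables under injective mixing (Khemakhem et al., 2020). Recent results for controlled systems use invertible observations with linear-Gaussian dynamics (Zhang et al., 2026), or injective emissions with Gaussian transitions (Tolle et al., 2026). Schur (2026) uses policy diversity in the complementary problem, where states are observed and actions are hidden. Our starting point is Anonymous (2027). Its identification proof passes from injectivity of the emission to an affine relation between representations. Injectivity alone does not give that relation, and we do not use this step.

**Identifiability of latent variable models.** Classical results use an observation that is independent of the next state given the current one (Petrie, 1969; Allman et al., 2009). Shaw et al. (2026) use this structure, with randomized actions, to recover a POMDP up to a partition of its states. With feedback, realization theory gives only a similarity class (Carlyle & Paz, 1971; Ito et al., 1992).

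Cancelling shared operators to expose a diagonal ratio is an idea of Kasahara & Shimotsu (2009) and Hu & Shum (2012), recently used by Feng et al. (2026). Hu and Shum vary a lagged observable while the law of the future given the present stays fixed. A change of environment changes that law, which is why we need an alignment argument. Connault (2014) gives tools for checking generic identification in particular hidden-state choice models.

**Offline reinforcement learning with hidden confounding.** Proximal methods use a proxy on which the current action has no effect (Miao et al., 2018; Tennenholtz et al., 2020; Bennett & Kallus, 2021). We borrow their completeness and bridge conditions, but every observation here may depend on the action. Xu et al. (2023) use an instrument drawn at each step and exclude additive interactions between action and confounder. Our instrument is constant along a trajectory, and we impose no homogeneity or monotonicity.

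## 3 PROBLEM FORMULATION

### 3.1 Adaptive Selection with Feedback

**Definition 1 (LASM with feedback).** Let $\mathcal Z,\mathcal X$ be standard Borel spaces, and let there be $k\ge2$ actions. A model $\mathcal M$ consists of Markov kernels $K_a(z;dx,dz')$ and, for each environment $e=1,\dots,E$, an initial law $\mu^e$ and a policy $\tau^e_a(z)$. In environment $e$,

$$Z_1\sim\mu^e,\qquad A_t\sim\tau^e(Z_t),\qquad (X_t,Z_{t+1})\sim K_{A_t}(Z_t;\cdot).$$

Only $e$ and $(A_t,X_t)_{t\ge1}$ are observed.

The original LASM is the case where $X_t$ and $Z_{t+1}$ are independent given $(Z_t,A_t)$. For bounded measurable $f$ and $\phi$, define

$$K_{a,f}\phi(z)=\int f(x)\phi(z')\,K_a(z;dx,dz'),\qquad P_a=K_{a,1},\qquad G_af=K_{a,f}1,\qquad N^e_{a,f}=\tau^e_aK_{a,f}.$$

Thus $P_a$ is the transition and $G_a$ is the emission. A *word* is a possibly empty sequence $w=((a_1,f_1),\dots,(a_T,f_T))$. We write $N^e_w$ and $K_w$ for the corresponding operator products, so that

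$$\mu^eN^e_w\phi=\mathbb E^e\Big[\phi(Z_{T+1})\prod_{t\le T}\mathbf 1\{A_t=a_t\}f_t(X_t)\Big].\tag{1}$$

### 3.2 Multi-Environment Setting

Let $\lambda^e=\sum_{t\ge1}2^{-t}\,\mathrm{law}^e(Z_t)$ and $s_a=\sum_e\tau^e_a$.

**Assumption 1 (Overlap).** All $\tau^e_a(z)$ are positive, and the measures $\lambda^e$ have the same null sets.

The second part follows from the first when the initial laws agree. "Almost everywhere" (a.e.) refers to these null sets. Positivity ensures that each $K_{a,f}$ preserves a.e. equality.

**Assumption 2 (Persistence).** A bounded measurable $\phi$ vanishes a.e. whenever either of the following holds:

1. $P_a\phi=0$ a.e. for some $a$;
2. for some $e$, $\mu^eN^e_w\phi=0$ for all words $w$.

The second condition says that the observed past is boundedly complete for the state. A model satisfying Assumptions 1 and 2 is *admissible*. The next assumption is imposed only on the true model.

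**Assumption 3 (Observability).** One of the following holds.

- **(F)** $\mathcal Z$ has $n$ points and each $P_a$ is invertible. The smallest subspace containing $1$ and stable under all $Q_{a,f}=P_a^{-1}K_{a,f}$ is $\mathbb R^n$.
- **(B)** There are a linear space $\mathcal H\ni1$ of bounded measurable functions on $\mathcal Z$, and a class $\mathcal D\ni1$ of bounded functions determining finite signed measures on $\mathcal X$, with these properties. The space $\mathcal H$ is stable under $K_{a,f}$ for $f\in\mathcal D$, and under multiplication by $\tau^e_a$, $\tau^e_a/s_a$ and $1/(s_a+\delta)$ for $\delta>0$. For all $\phi\in\mathcal H$ and all $a$,

$$\|\phi\|_*:=\max_b\,\inf\{\|f\|_\infty:G_bf=\phi\}<\infty,\qquad \sup_{0<\delta<1}\Big\|\frac{\delta\phi}{s_a+\delta}\Big\|_*<\infty .\tag{2}$$

Condition (F) holds generically with a single binary observation. Condition (B) asks for bridge functions, and its last bound accommodates policies that approach zero, as softmax policies do. Section 7 verifies both in concrete classes.

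**Remark 1.** Some persistence is needed. Let $Z_t$ be i.i.d. uniform on more than $E$ states, with $1\notin\mathrm{span}\{\tau^e_1\}_e$. Choose $v$ orthogonal to every $\tau^e_1$ but not to $1$. Let $X_t$ be Bernoulli with mean $\frac12+\epsilon v(Z_t)\mathbf 1\{A_t=1\}$. The observed laws do not depend on $\epsilon$, but the effect of action 1 does.

### 3.3 Identifiability Target

Two models are *equivalent* if their observed laws agree in every environment. A competing model $\widetilde{\mathcal M}$ may have its own state space, kernels, initial laws and policies.

**Definition 2 (Identifiability).** *Causal effects are identifiable* if every admissible equivalent model gives the same law of $X_{1:T}$ under $\mathrm{do}(A_{1:T}=a_{1:T})$, for all $e$, $T$ and $a_{1:T}$.

*Latent dynamics are identifiable* if every admissible equivalent model has a measurable map $\pi:\widetilde{\mathcal Z}\to\mathcal Z$ such that, for all $e$, $a$ and bounded $f,\phi$,

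$$\tilde\mu^e\circ\pi^{-1}=\mu^e,\qquad \tilde\tau^e_a=\tau^e_a\circ\pi\ \text{ a.e.},\qquad \tilde K_{a,f}(\phi\circ\pi)=(K_{a,f}\phi)\circ\pi\ \text{ a.e.}\tag{3}$$

The first property determines the value of every policy based on the observed history. The second says that a competitor can only relabel the state and append coordinates that influence neither it nor the data.

## 4 NON-IDENTIFIABILITY WITHOUT POLICY DIVERSITY

### 4.1 The Policy Ratio Map

With known policies, the relevant quantity is how each policy responds to the state. With unknown policies, it is how they differ from one another.

**Definition 3 (Policy ratio map).** The map $\rho:\mathcal Z\to[0,1]^{E\times k}$ has entries

$$\rho^e_a(z)=\frac{\tau^e_a(z)}{\sum_{e'}\tau^{e'}_a(z)}.$$

**Lemma 1.** *On the set where the $E\times k$ matrix $\tau(z)=[\tau^e_a(z)]$ has rank $k$, it is a Borel function of $\rho(z)$.*

*Proof.* We have $\tau=\rho\,\mathrm{diag}(s)$, so $\rho$ also has rank $k$. The rows of $\tau$ sum to one, so $\rho s=1$. Hence $s=(\rho^\top\rho)^{-1}\rho^\top1$. □

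### 4.2 Confounding Within Level Sets

The negative results concern models that can be perturbed without creating negative probabilities.

**Assumption 4 (Interior model).**

1. For some measure $\lambda$, we have $K_a(z;dx,dz')=G_a(z,dx)\,p_a(z,x,z')\,\lambda(dz')$, and each $\mu^e$ has a $\lambda$-density. There are sets $C_m\uparrow\mathcal Z$ and constants $c_m>0$ such that all these densities lie in $[c_m,1/c_m]$ for $z'\in C_m$.
2. Assumption 2(2) also holds for the uniform policy started from $\mu^1$.

After shrinking $C_m$, we may assume that each $s_a$ is bounded below on it. Fix $m$ with $\lambda(C_m)>0$. For $z\in C_m$, let $\Pi(z,\cdot)$ be the conditional law of normalized $\lambda|_{C_m}$ given $\rho=\rho(z)$. For other $z$, let $\Pi(z,\cdot)=\delta_z$.

**Proposition 1 (Confounded models).** *Suppose Assumptions 1 and 4(1) hold, and let $0<\epsilon<c_m^2$. Put $S=(1-\epsilon)I+\epsilon\Pi$ and $\Gamma_a\phi=S(s_a\phi)/Ss_a$. Then*

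$$\tilde\mu^e=\mu^eS^{-1},\qquad \tilde\tau^e_a=S\tau^e_a,\qquad \tilde K_{a,f}=\Gamma_aK_{a,f}S^{-1}$$

*define a model $\mathcal M_\epsilon$ equivalent to $\mathcal M$. It is admissible if $\mathcal M$ is.*

*Proof sketch.* The kernel $S$ mixes only states with the same ratios, so it commutes with multiplication by $\rho^e_a$. This gives $\tilde N^e_{a,f}=SN^e_{a,f}S^{-1}$ in all environments at once. Appendix A.1 has the details. □

For $E=1$ the map $\rho$ is constant, so all states can be mixed.

## 5 IDENTIFIABILITY FROM MULTIPLE ENVIRONMENTS

### 5.1 Recovering the Hidden Policy Ratios

The models of Proposition 1 leave the ratios intact. Our main theorem says that every admissible equivalent model does so.

**Theorem 1 (The ratio process is identified).** *Let $\mathcal M$ satisfy Assumptions 1–3, and let $\widetilde{\mathcal M}$ be admissible and equivalent to it. In every environment,*

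$$\big(\rho(Z_t),A_t,X_t\big)_{t\ge1}\ \overset{d}{=}\ \big(\tilde\rho(\tilde Z_t),\tilde A_t,\tilde X_t\big)_{t\ge1}.$$

The proof is in Appendix A.2. It needs no diversity condition.

### 5.2 Exact Conditions for Identifiability

**Definition 4 (Ratio diversity).** The policies are *weakly diverse* if $\tau$ is a.e. a Borel function of $\rho$. They are *strongly diverse* if $\rho$ is injective on a Borel set of full measure.

**Theorem 2 (Characterization).** *Under Assumptions 1–3:*

1. *weak diversity implies that causal effects are identifiable;*
2. *strong diversity implies that latent dynamics are identifiable.*

*If Assumption 4 also holds, both implications are equivalences.*

The proof is in Appendix A.3. Causal effects can thus be identified even when most of the confounding state cannot.

For softmax policies on $\mathbb R^d$, stack the log-odds $\log(\tau^e_a/\tau^e_k)$, $a<k$, as $Wz+\beta$. The diversity condition of Anonymous (2027) is that $W$ has full column rank.

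**Corollary 1 (Affine recovery without logged policies).** *In Theorem 2(2), suppose that both models have Euclidean states, initial densities, and softmax policies with $W,\tilde W$ of full column rank. Then $\pi$ is a.e. an invertible affine map. It is the identity if $(\tilde W,\tilde\beta)=(W,\beta)$.*

*Proof.* Equation (3) gives $W\pi(\tilde z)+\beta=\tilde W\tilde z+\tilde\beta$ a.e. Hence $\pi(\tilde z)=M\tilde z+b$ a.e., with $WM=\tilde W$. So $M$ is injective, and it is onto because $\mu^e$ has a density. The last claim follows from the same equation. □

### 5.3 Minimum Number of Environments

**Theorem 3 (Environment thresholds).**

1. *On any state space, weak diversity holds if $\tau(z)$ has rank $k$ a.e. For $k=E=2$, this means that the two policies differ a.e.*
2. *Let $\mathcal Z=\mathbb R^d$ with Lebesgue null sets, and let $d>k(k-2)$. For almost all softmax parameters, weak and strong diversity hold exactly when $E\ge E^\star_{\rm effect}$ and $E\ge E^\star_{\rm state}$ respectively, where*

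$$E^\star_{\rm effect}=k,\qquad E^\star_{\rm state}=\max\{k,\lceil d/(k-1)\rceil\}.$$

3. *On a finite state space, almost every pair of policies is strongly diverse.*
4. *A single policy is weakly diverse only if it is a.e. constant.*

The proof is in Appendix A.4. The dimension-dependent threshold of Anonymous (2027) is therefore the cost of recovering the state, and causal effects do not incur it. On the other hand, full column rank of $W$ is insufficient when policies are unknown. For $k=3$, $E=2$ and $d=4$, it holds generically while weak diversity fails.

### 5.4 Identification from Actions Alone

So far the observations have aligned the environments. On finite state spaces, a shared initial law can replace them.

**Theorem 4 (Two action logs suffice).** *Fix $n,k\ge2$ and $T=2\lceil\log_kn\rceil+1$. Consider two environments on $n$ states with a common initial law $\mu$. The following holds for all $(\mu,P_1,\dots,P_k,\tau^1,\tau^2)$ outside a Lebesgue null set.*

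*Any model with at most $n$ states and a common initial law that gives the same two laws of $A_{1:T}$ has the same initial law, transitions and policies, up to a permutation of the states. If it gives the same laws of $(A_{1:T},X_{1:T})$, it also has the same kernels $K_a$, whatever the emission is.*

The proof is in Appendix A.5. One environment is insufficient, because Proposition 1 then shrinks the range of any nonconstant policy.

The horizon is optimal up to an additive constant. The two laws have fewer than $2k^T$ free coordinates, and there are more than $n^2$ parameters. Generic identification therefore requires $T\ge2\log_kn-1$.

## 6 THE RATIO ALIGNMENT ALGORITHM

For finite $\mathcal Z$ and $\mathcal X$, Theorem 2 is constructive. Assume admissibility and (F), with every state of positive mass. A subscript $x$ stands for the indicator of $x$, and omitting it means summing over $x$.

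**Algorithm 1** Ratio alignment

**Require:** Probabilities $p^e(\cdot)$ of action-observation strings in each environment.
**Ensure:** An interventional model, or a report that weak diversity fails.

1. **Realize each environment.** Choose strings $u_i,v_j$ such that $H_e=[p^e(u_iv_j)]$ is invertible and of maximal size. Set $\hat N^e_{a,x}=H_e^{-1}[p^e(u_i\,(a,x)\,v_j)]$, $\omega_e=H_e^{-1}[p^e(u_i)]$ and $\alpha_e=[p^e(v_j)]$.
2. **Align.** Set $\hat Q^e_{a,x}=(\hat N^e_a)^{-1}\hat N^e_{a,x}$. Choose words $w_j$ such that $O_e=[\hat Q^e_{w_j}\omega_e]_j$ is invertible for $e=1$. Express each realization in the basis $O_e$, and call the common final vector $\omega$.
3. **Extract ratios.** Find the joint spectral projectors $J_i$ of the matrices $\hat N^e_a(\sum_{e'}\hat N^{e'}_a)^{-1}$.
4. **Remove the policy.** If $J_i\hat N^1_a\omega=\kappa_{a,i}J_i\omega$ for scalars $\kappa_{a,i}$, **return** $\alpha_e$, $\omega$ and $\hat K_{a,x}=\sum_i\kappa_{a,i}^{-1}J_i\hat N^1_{a,x}$. Otherwise report failure.

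Step 1 is the usual spectral realization (Carlyle & Paz, 1971; Hsu et al., 2012). By Assumption 2 and Lemma 2 below, $H_e$ has size $n$. Thus $\hat N^e_{a,x}=V_e^{-1}N^e_{a,x}V_e$, where $V_e=[N^e_{v_j}1]_j$.

The policy cancels in step 2, so $O_e=V_e^{-1}V$ with $V=[Q_{w_j}1]_j$. All realizations are then in the basis $V$. The matrices in step 3 equal $V^{-1}\mathrm{diag}(\rho^e_a)V$, so $J_i$ projects onto a level set of $\rho$.

Step 4 succeeds exactly when $\tau^1$, and hence every $\tau^e$, is constant on these sets. In that case $\alpha_e\hat K_w\omega=\mu^eK_w1$, the interventional probability. Under strong diversity, the basis $(J_i\omega)_i$ gives the true matrices up to permutation. Both diversity conditions can therefore be checked from the observed laws.

## 7 EXAMPLES

### 7.1 One Binary Observation

**Proposition 2.** *Let $\mathcal Z$ and $\mathcal X$ be finite with $|\mathcal X|\ge2$. For almost every $K$, Assumptions 1–4 hold for all positive policies and all initial laws of full support. The same is true for almost every kernel without feedback.*

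Theorem 2 thus classifies every tuple of positive policies for almost every such system, even if each observation is only "correct" or "incorrect".

### 7.2 Nonlinear Continuous Dynamics

Let $\mathcal Z=\mathbb R^d$, with softmax policies and positive continuous initial densities. Consider

$$X_t=\big(g_{A_t}(Z_t)+\sigma\eta_t,\ Y_t\big),\qquad Y_t\sim\mathrm{Bernoulli}(q_{A_t}(Z_t)),\qquad Z_{t+1}=F_{A_t,Y_t}(Z_t)+\varepsilon_t.$$

Here $\sigma\ge0$, the vector $\eta_t\in\mathbb R^p$ has independent standard Laplace coordinates, and $\varepsilon_t$ is nondegenerate Gaussian. All noises are independent.

**Proposition 3.** *Suppose $g_a$ has a left inverse $h_a:\mathbb R^p\to\mathbb R^d$, and $g_a,h_a,q_a,F_{a,y}$ are smooth with bounded derivatives of each positive order. Suppose $q_a\le1/3$, and the range of $F_{a,0}$ has nonempty interior and contains that of $F_{a,1}$. Then Assumptions 1–3 hold. If the maps $F_{a,y}$ are bounded, Assumption 4 holds too.*

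Both propositions are proved in Appendix A.6. Taking $q_a=0$ and $F_{a,y}(z)=Bz+c_a$ with $B$ invertible gives the dynamics of Anonymous (2027). The analyst need not know that the model has this form, nor know the noise laws.

## 8 CONCLUSION

Policy diversity can remove hidden confounding without any policy being known. The identified object is the ratio between policies at the latent state. For interior models, causal effects are identified exactly when this ratio determines the policies, and the dynamics exactly when it determines the state.

The results have limits. They concern population laws and give no finite-sample rates. On continuous spaces, (B) requires an informative emission under every action, which is stronger than injectivity of the stacked emission, and it generally fails for Gaussian emission noise. Theorem 4 is generic and assumes that competitors have no more states than the truth. An exact diversity condition for action logs alone remains open.

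## A APPENDIX

Identities between functions of the state are understood a.e.

### A.1 Proof of Proposition 1

The operator $\Pi$ is a conditional expectation on $C_m$ and the identity elsewhere. It is therefore idempotent, is symmetric with respect to $\lambda$, and commutes with multiplication by functions of $\rho$. In particular,

$$S^{-1}=(I-\epsilon\Pi)/(1-\epsilon).$$

Let $p$ be any density in Assumption 4(1). The measure $(p\lambda)S^{-1}$ has mass one and density $S^{-1}p$. This density equals $p$ outside $C_m$, and is at least $c_m-\epsilon/c_m>0$ on $C_m$. Since $S$ and $\Gamma_a$ are Markov kernels, $\mathcal M_\epsilon$ is a model. Its policies are positive and its null sets are those of $\lambda$.

Commutation gives $\tilde\tau^e_a=\rho^e_a\,Ss_a$, and hence

$$\tilde\tau^e_a\,\Gamma_a\phi=\rho^e_a\,S(s_a\phi)=S(\tau^e_a\phi).$$

Thus $\tilde N^e_{a,f}=SN^e_{a,f}S^{-1}$, and

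$$\tilde\mu^e\tilde N^e_wS\phi=\mu^eN^e_w\phi.\tag{4}$$

Taking $\phi=1$ proves equivalence. Since $S$ is invertible on $L^\infty(\lambda)$, equation (4) also transfers Assumption 2(2). Finally, $\Gamma_a$ is injective, so $\tilde P_a=\Gamma_aP_aS^{-1}$ is injective whenever $P_a$ is. □

### A.2 Proof of Theorem 1

In case (F), let $\mathcal H=\mathbb R^n$ and let $\mathcal D$ consist of all bounded measurable functions.

**Lemma 2.** *Assumption 3 has the following consequences.*

- **(H1)** *For any positive policy, each $\phi\in\mathcal H$ is a finite linear combination of the functions $N_w1$.*
- **(H2)** *Let $\mathcal H_0\ni1$ be a subspace of $\mathcal H$. Suppose it contains every $\phi\in\mathcal H$ such that $P_a\phi=K_{a,f}\psi$ for some $a$, bounded $f$ and $\psi\in\mathcal H_0$. Then $\mathcal H_0=\mathcal H$.*
- **(H3)** *For each $a$, every $\phi\in\mathcal H$ equals $K_{a,f}\psi$ for some bounded $f$ and $\psi\in\mathcal H$.*

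*Proof.* In case (B), write $\phi=G_af_a=K_{a,f_a}1$, which is (H3). Then $\phi=\sum_aN_{a,f_a}1$, which is (H1). Also $P_a\phi\in\mathcal H$, so $P_a\phi=K_{a,f}1$ for a bounded $f$, which gives (H2).

In case (F), the span of the $N_w1$ is stable under the invertible matrix $N_{a,1}$, hence under its inverse. It is therefore stable under $N_{a,1}^{-1}N_{a,f}=Q_{a,f}$, which gives (H1). The subspace in (H2) is stable under every $Q_{a,f}$, so it is $\mathbb R^n$. For (H3), take $f=1$ and $\psi=P_a^{-1}\phi$. □

Call a bounded function $\tilde\phi$ an *$e$-partner* of a bounded function $\phi$ if

$$\mu^eN^e_w\phi=\tilde\mu^e\tilde N^e_w\tilde\phi\quad\text{for all words }w.$$

This relation is linear. Equivalence says that $1$ is a partner of $1$. If $\tilde\phi$ is an $e$-partner of $\phi$, then $\tilde N^e_{a,f}\tilde\phi$ is an $e$-partner of $N^e_{a,f}\phi$. Partners are unique by Assumption 2(2) for $\widetilde{\mathcal M}$.

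By (H1), every $\phi\in\mathcal H$ therefore has an $e$-partner $L_e\phi$, and $L_e$ is linear. In case (B), $L_e\phi=\sum_a\tilde\tau^e_a\tilde G_af_a$ for any bounded $f_a$ with $G_af_a=\phi$. Hence

$$\|L_e\phi\|_\infty\le\|\phi\|_*.\tag{5}$$

**Step 1: the environments are aligned.** Let $\mathcal H_0$ be the subspace on which all $L_e$ agree. It contains $1$. Suppose $P_a\phi=K_{a,f}\psi$ with $\phi\in\mathcal H$ and $\psi\in\mathcal H_0$. Multiplying by $\tau^e_a$ gives $N^e_{a,1}\phi=N^e_{a,f}\psi$. Take $e$-partners and divide by $\tilde\tau^e_a$:

$$\tilde P_aL_e\phi=\tilde K_{a,f}L_e\psi.$$

The right side does not depend on $e$, and $\tilde P_a$ is injective. So $\phi\in\mathcal H_0$. By (H2), all $L_e$ equal a single map $L$.

**Step 2: $L$ preserves ratios.** Fix $a$. For $\phi\in\mathcal H$, write $\phi=K_{a,f}\psi$ using (H3), and put $\chi=\tilde K_{a,f}L\psi$. Since $\tau^e_a\phi=N^e_{a,f}\psi$, we have

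$$L(\tau^e_a\phi)=\tilde\tau^e_a\chi\quad\text{for every }e.$$

Summing over $e$ gives $L(s_a\phi)=\tilde s_a\chi$. Now fix $e$ as well. The linear map

$$D\phi:=L(\rho^e_a\phi)-\tilde\rho^e_aL\phi$$

therefore vanishes on $s_a\mathcal H$. In case (F), this space is all of $\mathcal H$.

In case (B), put $r_\delta=\delta\phi/(s_a+\delta)$. Then $\phi-r_\delta\in s_a\mathcal H$, so $D\phi=Dr_\delta$. As $\delta\downarrow0$, the functions $r_\delta$ tend to zero pointwise and boundedly. By (2) and (5), the functions $Lr_\delta$ are bounded in $L^\infty(\tilde\lambda^1)$.

Each finite signed measure $\tilde\mu^1\tilde N^1_w$ is absolutely continuous with respect to $\tilde\lambda^1$. By dominated convergence, every weak-* cluster point of $Lr_\delta$ is thus a partner of $0$, and so is zero. Weak-* compactness gives $Lr_\delta\to0$ in that topology. The same argument, starting from $\rho^e_a\phi$, gives $L(\rho^e_ar_\delta)\to0$. Hence $D\phi=0$. In both cases,

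$$L(\rho^e_a\phi)=\tilde\rho^e_aL\phi\qquad(\phi\in\mathcal H).\tag{6}$$

**Step 3: the joint laws agree.** For polynomials $u_t$ and functions $f_t\in\mathcal D$, let

$$\phi=u_1(\rho)N^e_{a_1,f_1}\,u_2(\rho)N^e_{a_2,f_2}\cdots u_T(\rho)N^e_{a_T,f_T}1.$$

All intermediate functions lie in $\mathcal H$. By (6) and the rules for partners, $L\phi$ is the same expression in $\widetilde{\mathcal M}$. The empty word gives $\mu^e\phi=\tilde\mu^eL\phi$. So the models agree on

$$\mathbb E^e\prod_{t\le T}u_t(\rho(Z_t))\,\mathbf 1\{A_t=a_t\}f_t(X_t).$$

Polynomials determine finite signed measures on a cube, and $\mathcal D$ does so on $\mathcal X$. Applying this one coordinate at a time shows that all finite-dimensional laws agree. □

### A.3 Proof of Theorem 2

**Sufficiency.** By Theorem 1 and (1), $u(\tilde\rho)$ is an $e$-partner of $u(\rho)$ for every $e$ and every bounded Borel $u$.

Suppose $\tau^e_a=\kappa^e_a(\rho)$, where we may take $\kappa^e_a$ with values in $(0,1]$. The function $\tau^e_a=N^e_{a,1}1$ has $e$-partner $\tilde\tau^e_a$. Uniqueness gives $\tilde\tau^e_a=\kappa^e_a(\tilde\rho)$. The weighting formula

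$$\mu^eK_w1=\mathbb E^e\prod_{t\le T}\frac{\mathbf 1\{A_t=a_t\}f_t(X_t)}{\kappa^e_{a_t}(\rho(Z_t))}$$

thus holds in both models with the same functions $\kappa^e_a$. Its left side is the interventional expectation of $\prod_tf_t(X_t)$, and Theorem 1 identifies its right side.

Under strong diversity, there is a Borel map $r$ with $r(\rho(z))=z$ a.e., because injective Borel maps between standard Borel spaces have Borel left inverses. Put $\pi=r\circ\tilde\rho$. Every bounded $\phi$ then has partner $\phi\circ\pi$. The empty word gives the first identity in (3). Uniqueness of the partners of $\tau^e_a$ and $N^e_{a,f}\phi$ gives the other two.

**Necessity.** We use the models of Proposition 1. If a bounded $\phi$ satisfies $\phi=\Pi\phi$ for every large $m$, then $\phi=u_m(\rho)$ a.e. on $C_m$ for some Borel $u_m$. Hence $\phi=\limsup_mu_m(\rho)$ is a.e. a Borel function of $\rho$.

Suppose first that latent dynamics are identifiable, and let $\pi$ satisfy (3) for $\mathcal M_\epsilon$. For every bounded $\phi$, both $\phi\circ\pi$ and, by (4), $S\phi$ are partners of $\phi$. So $S\phi=\phi\circ\pi$, and therefore $S(\phi^2)=(S\phi)^2$. Thus $\phi$ has zero variance under $(1-\epsilon)\delta_z+\epsilon\Pi(z,\cdot)$, which gives $\phi=\Pi\phi$. Taking $\phi$ to be a Borel injection into $[0,1]$ proves strong diversity.

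Suppose next that causal effects are identifiable. Put $K^\epsilon_{a,f}=S^{-1}\Gamma_aK_{a,f}$. Equality of the interventional laws gives

$$\mu^1K^\epsilon_w1=\mu^1K_w1\quad\text{for all }w\text{ and all small }\epsilon\ge0.\tag{7}$$

Since $s_a$ is bounded below on $C_m$, the operator $S^{-1}\Gamma_a$ is norm differentiable on $L^\infty(\lambda)$ at $\epsilon=0$. Its derivative is

$$\Delta_a\phi(z)=\frac1{s_a(z)}\int\big(s_a(y)-s_a(z)\big)\big(\phi(y)-\phi(z)\big)\,\Pi(z,dy).\tag{8}$$

For a finite sum $\phi=\sum_vb_vK_v1$ over words, define

$$\Lambda\phi=\frac d{d\epsilon}\Big|_{\epsilon=0}\sum_vb_vK^\epsilon_v1.$$

This does not depend on the representation. Indeed, if $\phi=0$, then (7) gives $\mu^1K^\epsilon_w\sum_vb_vK^\epsilon_v1=0$. Differentiating gives $\mu^1K_w\Lambda\phi=0$ for all $w$, so $\Lambda\phi=0$ by Assumption 4(2).

By (H1) for the uniform policy, the domain of $\Lambda$ contains $\mathcal H$. We have $\Lambda1=0$ and the product rule

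$$\Lambda K_{a,f}\psi=\Delta_aK_{a,f}\psi+K_{a,f}\Lambda\psi.\tag{9}$$

If $P_a\phi=K_{a,f}\psi$ with $\phi,\psi\in\mathcal H$ and $\Lambda\psi=0$, then (9) gives $P_a\Lambda\phi=0$, so $\Lambda\phi=0$. By (H2), $\Lambda$ vanishes on $\mathcal H$. By (H3) and (9), so does $\Delta_a$.

Take $\phi=s_a\in\mathcal H$ in (8). The integrand is a square, so $s_a=\Pi s_a$. Thus $s_a$, and with it $\tau^e_a=\rho^e_as_a$, is a function of $\rho$. □

### A.4 Proof of Theorem 3

Part 1 is Lemma 1. Part 3 holds because the values $\tau^1_1(z)/\tau^2_1(z)$ are distinct for almost every pair of policies. Part 4 holds because $\rho$ is constant when $E=1$. It remains to prove part 2. For almost all parameters, $W$ has rank $\min\{d,E(k-1)\}$.

Suppose $E\ge k$. For fixed $z$, a $k\times k$ minor of $\tau(z)$ is a nonzero analytic function of the parameters, since the intercepts can produce any positive stochastic matrix. By Fubini's theorem, for almost all parameters $\tau(z)$ has rank $k$ a.e. This gives weak diversity.

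If also $E(k-1)\ge d$, then $\tau(z)$ determines $z$, so strong diversity holds. If $E(k-1)<d$, then $\rho$ is invariant under a nonzero translation, so it is not injective on any set of full measure.

Suppose $E<k$. The Jacobian of $\tau$ has the rank of $W$ everywhere. This rank exceeds $k(E-1)$, because $d>k(k-2)\ge k(E-1)$ and $E(k-1)>k(E-1)$. The columns of $\rho$ sum to one, so the maximal rank $r$ of its Jacobian is at most $k(E-1)$.

Near a point of rank $r$, the constant rank theorem gives a coordinate box on which $\rho$ depends on only $r$ coordinates. If $\tau$ were a.e. a function of $\rho$, Fubini's theorem and continuity would make it depend only on those coordinates. This contradicts its rank. So weak diversity fails, and with it strong diversity. □

### A.5 Proof of Theorem 4

Write $D^e_a=\mathrm{diag}(\tau^e_a)$, $N^e_a=D^e_aP_a$ and $\ell=\lceil\log_kn\rceil$. Words now consist of actions. A nonzero polynomial on the parameter polytope vanishes only on a null set, and we discard finitely many such sets below.

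**Step 1: each environment is determined up to similarity.** For almost all parameters, there are words $u_i,v_j$ of length $\ell$ such that the matrix $U_e$ with rows $\mu N^e_{u_i}$ and the matrix $V_e$ with columns $N^e_{v_j}1$ are invertible. It suffices to give one witness for each determinant. Label states and actions from zero.

- For $U_e$, take $\mu=\delta_0$, a uniform policy, and transitions $i\mapsto ki+a\bmod n$. The base-$k$ digits of $i$, most significant first, lead to state $i$.
- For $V_e$, let state $i$ choose action $i\bmod k$ and move to $\lfloor i/k\rfloor$. If $v_j$ lists the digits of $j$, least significant first, then $N^e_{v_j}1$ is the indicator of $j$.

A competitor with the same laws up to length $2\ell+1$ satisfies

$$\tilde U_e\tilde V_e=U_eV_e,\qquad \tilde U_e\tilde N^e_a\tilde V_e=U_eN^e_aV_e,\qquad \tilde\mu\tilde V_e=\mu V_e,\qquad \tilde U_e1=U_e1.$$

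The first identity forces it to have $n$ states. With $S_e=\tilde V_eV_e^{-1}=\tilde U_e^{-1}U_e$, we obtain

$$\tilde N^e_a=S_eN^e_aS_e^{-1},\qquad \tilde\mu=\mu S_e^{-1},\qquad S_e1=1.\tag{10}$$

**Step 2: only finitely many pairs $(S_1,S_2)$ can occur.** Let $\Theta$ be the complex affine space of tuples $\vartheta=((P_a)_a,\tau^1,\tau^2)$ with $P_a1=1$ and $\sum_a\tau^e_a=1$. It does not include $\mu$. Let $\mathbb G=\{S\in GL_n(\mathbb C):S1=1\}$. On the smooth irreducible variety $\Theta\times\mathbb G^2$, define

$$\Psi(\vartheta,S_1,S_2)=\big(S_eD^e_aP_aS_e^{-1}\big)_{e,a}.$$

We show that $d\Psi$ is injective at one point. Take $P_a=S_e=I$, and choose $2n$ distinct numbers $p_i,q_i\in(0,1)$. In state $i$, let the two policies give the first action probabilities $p_i$ and $q_i$, and split the remainder equally.

A tangent vector $(\dot P_a,\dot D^e_a,\xi_e)$ in the kernel satisfies

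$$\dot D^e_a+D^e_a\dot P_a+\xi_eD^e_a-D^e_a\xi_e=0.\tag{11}$$

For $i\ne j$, this says that

$$-\dot P_a(i,j)=\xi_e(i,j)\Big(\frac{\tau^e_a(j)}{\tau^e_a(i)}-1\Big),\qquad e=1,2.$$

Using the first two actions,

$$\xi_1(i,j)(p_j-p_i)\Big(\frac1{p_i},\frac{-1}{1-p_i}\Big)=\xi_2(i,j)(q_j-q_i)\Big(\frac1{q_i},\frac{-1}{1-q_i}\Big).$$

The two vectors are linearly independent because $p_i\ne q_i$. So all off-diagonal entries of $\xi_e$ and $\dot P_a$ vanish. Their rows sum to zero, so these matrices vanish. Equation (11) then gives $\dot D^e_a=0$.

It follows that the Zariski closure of the image of $\Psi$ has the dimension of its domain. A dominant morphism between irreducible varieties of equal dimension has finite fibres over a nonempty Zariski open set (the fibre dimension theorem; Shafarevich, 2013). So there is a nonempty Zariski open set $\Omega\subseteq\Theta\times\mathbb G^2$ whose points lie in finite fibres.

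Fix a pair $(S_1^0,S_2^0)$ occurring in $\Omega$. The set $\Theta_0=\{\vartheta:(\vartheta,S^0_1,S^0_2)\in\Omega\}$ is nonempty and Zariski open, so it contains almost every real $\vartheta$. Left multiplication in $\mathbb G^2$ maps fibres of $\Psi$ bijectively to fibres. Hence the fibre through $(\vartheta,I,I)$ is finite for each $\vartheta\in\Theta_0$.

By (10), every competitor gives a point $(\tilde\vartheta,S_1^{-1},S_2^{-1})$ of this fibre. So $(S_1,S_2)$ belongs to a finite list that depends on $\vartheta$ but not on $\mu$.

**Step 3: the common initial law aligns the environments.** Equation (10) requires $\mu(S_1^{-1}-S_2^{-1})=0$. For each listed pair with $S_1\ne S_2$, this confines $\mu$ to a null subset of the simplex. The set of such $(\vartheta,\mu)$ is semialgebraic, hence measurable. By Fubini's theorem, for almost all parameters every competitor has $S_1=S_2=:S$.

**Step 4: $S$ is a permutation.** For almost all parameters, the $N^e_a$ are invertible, the policies are positive, and the entries of each $\rho^1_a$ are distinct. In both models,

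$$\mathrm{diag}(\rho^1_a)=N^1_a(N^1_a+N^2_a)^{-1}.$$

Hence $S\,\mathrm{diag}(\rho^1_a)S^{-1}$ is diagonal, so each row of $S$ has exactly one nonzero entry. Since $S$ is invertible and $S1=1$, it is a permutation matrix.

Relabel so that $S=I$. Then $\mu$, $\tau^e_a=N^e_a1$ and $P_a=(D^e_a)^{-1}N^e_a$ agree in the two models. Finally, the law of $(A_{1:T},X_{1:T})$ determines $U_1D^1_aK_{a,f}V_1$ for each bounded $f$, and therefore determines $K_a$. □

### A.6 Proofs of Propositions 2 and 3

**Proposition 2.** In either family, almost every kernel has positive entries and invertible $P_a$. This gives Assumptions 1, 2(1) and 4(1).

Fix $x$. We claim that $Q_{1,x}$ and $Q_{2,x}$ almost always generate the full matrix algebra. The independence of $n^2$ given products is the nonvanishing of a rational function, so one witness without feedback suffices for both families.

Let the probabilities of emitting $x$ be the distinct entries of a diagonal matrix $R$, so that $Q_{a,x}=P_a^{-1}RP_a$. Take $P_1=I$ and $P_2=(I+11^\top/n)/2$, whose inverse is $2I-11^\top/n$. The algebra contains the coordinate projectors, which are the spectral projectors of $Q_{1,x}$. It also contains a spectral projector of $Q_{2,x}$ with no zero entry. Their products give all matrix units.

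The claim implies (F). For any positive policy, the nonzero span of the rows $\mu N_w$ is stable under $N_{a,1}$ and its inverse, hence under all $Q_{a,x}$. It is therefore the whole space. This gives Assumptions 2(2) and 4(2). □

**Proposition 3.** Assumption 1 holds with the Lebesgue null sets. For bounded $\phi$, put $\psi(y)=\mathbb E\phi(y+\varepsilon_1)$. This function is real analytic, and it vanishes identically only if $\phi=0$ a.e. The range of $F_{a,0}$ has nonempty interior, so $\psi\circ F_{a,0}=0$ implies $\phi=0$ a.e.

If $P_a\phi=0$, continuity gives

$$(1-q_a)\,\psi\circ F_{a,0}=-q_a\,\psi\circ F_{a,1}$$

everywhere. The range condition and $q_a\le1/3$ imply $\|\psi\circ F_{a,0}\|_\infty\le\frac12\|\psi\circ F_{a,0}\|_\infty$. This proves Assumption 2(1).

Next suppose that $\mu N_{a,f}\phi=0$ for all bounded $f$, where $\tau$ is any positive policy and $\mu$ is one of the initial laws. Use the real and imaginary parts of $f(x,y)=e^{i\xi^\top x}\mathbf 1\{y=0\}$. The Laplace characteristic function has no zeros. So the image under $g_a$ of the signed measure

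$$\tau_a(1-q_a)(\psi\circ F_{a,0})\,\mu$$

has zero Fourier transform. Since $g_a$ has a left inverse, the measure itself is zero. Thus $\psi\circ F_{a,0}=0$, which proves Assumptions 2(2) and 4(2).

For (B), let $\mathcal H=C_b^\infty(\mathbb R^d)$, the bounded smooth functions with all derivatives bounded. Let $\mathcal D$ consist of the $f$ with $f(\cdot,y)\in C_b^\infty(\mathbb R^p)$ for both $y$. The chain rule gives stability under $K_{a,f}$.

The functions $\log\tau^e_a$ and $\log s_a$ have bounded derivatives of every positive order. Hence $\tau^e_a$ and $\rho^e_a$ lie in the algebra $\mathcal H$. The function $\delta/(s_a+\delta)$ is the logistic function of $\log\delta-\log s_a$. It therefore lies in $\mathcal H$, with each derivative bounded uniformly in $\delta$.

For $\phi\in\mathcal H$, set

$$f=\prod_{i=1}^p(1-\sigma^2\partial_i^2)\,(\phi\circ h_a).$$

This differential operator inverts convolution with the law of $\sigma\eta_1$, so $G_af=\phi\circ h_a\circ g_a=\phi$. Moreover $\|f\|_\infty\le C\|\phi\|_{C^{2p}}$, with $C$ independent of $\phi$. Both bounds in (2) follow.

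Finally, suppose the $F_{a,y}$ are bounded. The Gaussian transition densities are then bounded above and below on each ball, uniformly in $(z,x)$. The initial densities are too, so Assumption 4(1) holds. □
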